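# On polynomial moment constraints under which no entropy functional has a minimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*— Integrals $\int\gamma(g)\,dx$ with $\gamma$ strictly convex are minimized over the nonnegative functions $g$ on $\mathbb R^n$ whose moments up to degree $D$ are prescribed. Feasible moments for which no choice of $\gamma$ gives a finite attained minimum exist if and only if $D$ is odd or $(D-2)(n-3)>6$. In these cases the moments can be chosen so that every feasible function is improved by another one, simultaneously for all the functionals finite at it. In the remaining cases a single functional has a minimizer for all feasible moments.**

## I. Introduction

Let $\mu$ be Lebesgue measure on $\mathbb R^n$, and let $\varphi=(\varphi_0,\dots,\varphi_d)$ list the monomials of degree at most $D\geqslant1$, starting with $\varphi_0=1$. For $a\in\mathbb R^{1+d}$ write $\mathcal L_a$ for the family of measurable $g\geqslant0$ with $\varphi g$ integrable and

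$$\int\varphi\,g\,d\mu=a. \tag{1}$$

The vectors $a$ with $\mathcal L_a\neq\emptyset$ form the $\varphi$-cone $cn_\varphi(\mu)$ of Csiszár and Matúš [4].

Let $\Gamma$ consist of the continuous, strictly convex functions $\gamma$ on $[0,+\infty)$ that are differentiable on $(0,+\infty)$ and vanish at $0$. As in [4], put

$$J_\gamma(g)=\int\gamma(g)\,d\mu,\qquad H_\gamma(a)=\inf\nolimits_{g\in\mathcal L_a}J_\gamma(g),$$

reading a nonexistent integral as $+\infty$. A *minimizer* is a function $g\in\mathcal L_a$ for which $J_\gamma(g)$ is finite and equals $H_\gamma(a)$. The condition $\gamma(0)=0$ loses nothing: as $\mu$ is infinite, $J_\gamma$ would otherwise be finite at no integrable function.

Minimizers need not exist. For $\gamma(t)=t\ln t$, $n=1$ and $D=4$ there is none when $a=(1,0,1,0,c)$ with $c>3$, see [8]. The generalized minimizer of [4] then violates (1), and [4, Remark 2] points to the lack of a convenient condition that rules this out. Since the theory of [4] covers all $\gamma\in\Gamma$ at once, it suggests keeping the constraints fixed and varying the entropy. *Does every $a\in cn_\varphi(\mu)$ have a minimizer for at least one $\gamma$?*

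There are finitely many equations in (1) and a whole function $\gamma$ to choose, so a positive answer might be expected. It fails in a strong form. Say that $\tilde g$ *improves* $g$ if $J_\gamma(\tilde g)<J_\gamma(g)$ for every $\gamma\in\Gamma$ with $J_\gamma(g)$ finite. Call $a\in cn_\varphi(\mu)$ *unattainable* if each member of $\mathcal L_a$ is improved by another member.

**Theorem 1.** *For the moments of degree at most $D$ with respect to Lebesgue measure on $\mathbb R^n$, the following are equivalent.*

*(i) Some $a\in cn_\varphi(\mu)$ is unattainable.*

*(ii) Some $a\in cn_\varphi(\mu)$ has a minimizer for no $\gamma\in\Gamma$.*

*(iii) For each $\gamma\in\Gamma$ some $a\in cn_\varphi(\mu)$ has no minimizer.*

*(iv) $D$ is odd or $(D-2)(n-3)>6$.*

The dimensions in which unattainable vectors occur are thus as follows.

| $D$ | $2$ | $4$ | $6,\ 8$ | $10,12,\dots$ | odd |
|---|---|---|---|---|---|
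| dimensions | none | $n\geqslant7$ | $n\geqslant5$ | $n\geqslant4$ | all |

The phenomenon is not caused by infinite values or by a missing constraint qualification. On the $\varphi$-cone, $H_\gamma$ is finite for $\gamma(t)=t^2$, and for $\gamma(t)=t\ln t$ if $D\geqslant2$. Every nonzero point of this cone is interior, so the duality gap vanishes there whenever $H_\gamma(a)$ is finite [4, Theorem 1, Lemma 10].

Section II shows that a function admitting no improvement is a monotone function of a polynomial, and identifies limits of such polynomials. Section III contains the main construction, Theorem 2. For even $D$ above the threshold, it gives unattainable vectors that fill an open set among the vectors with vanishing odd moments. Odd degrees are treated in Section IV, Theorem 3. In Section V, Theorem 4 shows that the threshold is sharp, completing the proof of Theorem 1.

*Remark 1.* Existence of minimizers has mostly been studied with $\gamma$ fixed, see [3], [4], [5] for general entropies. For $t\ln t$ and polynomial moments, the vectors without a minimizer are described by Junk [8], [9] and by Hauck, Levermore and Tits [7]. Those results leave open whether another $\gamma$ succeeds at the same vector. In [1] nonexistence is addressed by using divergences from a Gaussian density, whose integrands depend on $x$ and lie outside the present class. Gorban [6] proposes to consider the conditional optimizers of all entropies together, and Theorem 1 tells when this collection can be empty in the present setting. The integrability computation behind the threshold is akin to the one used by Kozhasov and Lasserre [10] for volumes of sublevel sets of nonnegative forms. The quartic of Section III derives from the form of A. Lax and P. D. Lax [11].

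## II. Preliminaries

**2.1.** Let $m=\lfloor D/2\rfloor$, and let $\mathcal P_l$ be the space of polynomials on $\mathbb R^n$ of degree at most $l$. The *leading part* of $f\in\mathcal P_{2m}$ is its homogeneous part of degree $2m$, possibly zero. A vector $a$ is regarded as a linear functional on $\mathcal P_D$, so that (1) reads $a(f)=\int fg\,d\mu$.

If $a\neq0$, a function $g\in\mathcal L_a$ exceeds a positive constant on a bounded set of positive measure. Adding small polynomials to $g$ on that set shows that $cn_\varphi(\mu)\setminus\{0\}$ is open.

Below, $G$ is a closed group of orthogonal transformations of $\mathbb R^n$, and *invariant* means invariant under $G$. Averages over $G$ refer to its Haar probability measure. The first lemma combines a separation argument with the transfers familiar from majorization theory.

**Lemma 1.** *Let $a\neq0$ be invariant, and let $g\in\mathcal L_a$ have no improvement in $\mathcal L_a$. Then $m\geqslant1$ and $g=\kappa(f)$ a.e., where $\kappa\colon\mathbb R\to[0,+\infty]$ is nonincreasing and $f\in\mathcal P_{2m}$ is nonconstant and invariant, with nonnegative leading part.*

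*Proof.* The average $\bar g$ of $g$ over $G$ belongs to $\mathcal L_a$. By the strict Jensen inequality it improves $g$ unless $\bar g=g$ a.e. Hence $g$ can be assumed invariant.

The set $E=\{(x,x')\colon g(x)>g(x')\}$ has positive measure. It is the increasing union of the sets $E_N$ given by $|x|,|x'|\leqslant N$ and $g(x)\geqslant g(x')+1/N$. Consider the vectors

$$\iint[\varphi(x')-\varphi(x)]\,h(x,x')\,dx\,dx'$$

where $h\geqslant0$ is measurable, bounded, not a.e. zero, and vanishes outside some $E_N$. They form a nonempty convex subset $V$ of $\{0\}\times\mathbb R^d$.

Suppose some $h$ gives the zero vector. Let

$$p(x,x')=\varepsilon\,\frac{h(x,x')+h(x',x)}{|g(x)-g(x')|},$$

read as zero where the numerator vanishes. This kernel is symmetric and bounded, with bounded support. For small $\varepsilon>0$ it satisfies $\int p(x,x')\,dx'\leqslant\frac12$ for all $x$. The function

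$$\tilde g(x)=g(x)+\int p(x,x')\,[g(x')-g(x)]\,dx'$$

is then an average of values of $g$. It belongs to $\mathcal L_a$, because $\tilde g(x)-g(x)=\varepsilon\int[h(x',x)-h(x,x')]\,dx'$. If $J_\gamma(g)$ is finite, the Jensen inequality gives

$$\gamma(\tilde g(x))\leqslant\gamma(g(x))+\int p(x,x')\,[\gamma(g(x'))-\gamma(g(x))]\,dx',$$

strictly wherever $\int p(x,x')\,dx'>0$. By symmetry of $p$, the last term integrates to zero. Thus $\tilde g$ improves $g$, contrary to the assumption.

Therefore $0\notin V$, and some nonzero linear functional on $\{0\}\times\mathbb R^d$ is nonnegative on $V$. This yields a nonconstant $f\in\mathcal P_D$ with $f(x')\geqslant f(x)$ a.e. on $E$. The inequality is strict a.e., since the level sets of $f$ are null. As $E$ is invariant, the strict inequality survives averaging $f$ over $G$. So $f$ can be taken invariant, and it remains nonconstant.

For rational $s>0$ let $r_s$ be the essential supremum of $f$ on $\{g>s\}$. It is at most the essential infimum of $f$ on $\{g\leqslant s\}$, whence $\{g>s\}=\{f<r_s\}$ up to a null set. Thus $g=\kappa(f)$ a.e. for $\kappa(r)=\sup\{s\colon r<r_s\}$, with $\sup\emptyset=0$.

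Finally, since $g$ is integrable and nonzero, $f$ cannot tend to $-\infty$ throughout an open cone. Its homogeneous part of degree $D$ is therefore nonnegative, and so vanishes if $D$ is odd. Hence $f\in\mathcal P_{2m}$ and $m\geqslant1$, and the same reason makes the leading part nonnegative. □

**2.2.** In the rest of this section $m\geqslant1$. Put $w(x)=(1+|x|^2)^m$, and let $\sigma$ be the surface measure on the unit sphere of $\mathbb R^n$. The point of the next estimate is that its constant does not depend on $\kappa$.

**Lemma 2.** *Let $f\in\mathcal P_{2m}$ be nonconstant with $f\leqslant Cw$, where $C>0$, and let $\kappa\geqslant0$ be nonincreasing with $w\kappa(f)$ integrable. Let $b\geqslant0$ be a measurable function on a subset $B$ of the unit sphere. If all points of a measurable set $U$ satisfy*

$$|x|\geqslant1,\quad x/|x|\in B,\quad f(x)\geqslant2^mC,\quad f(x)\geqslant|x|^{2m}\,b(x/|x|),$$

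*then, with $C'$ depending only on $C,m,n$,*

$$\int_U w\,\kappa(f)\,d\mu\leqslant C'\int_B b^{-1-n/(2m)}\,d\sigma\cdot\int w\,\kappa(f)\,d\mu .$$

*Proof.* Up to null sets, the superlevel sets of $\kappa(f)$ have the form $\{f<r\}$. Integrating over the levels, it suffices to treat the indicator of such a set.

If $r\leqslant2^mC$ the left-hand side is zero. Otherwise $\{f<r\}$ contains the ball $|x|^2<\frac12(r/C)^{1/m}$. The integral of $w$ over this ball is at least a positive constant times $r^{1+n/(2m)}$. On $U\cap\{f<r\}$ one has $w\leqslant2^m|x|^{2m}$ and $|x|^{2m}<r/b(x/|x|)$. Integration in polar coordinates completes the proof. □

**2.3.** Mass escaping to infinity is recorded by homogenization, as usual for truncated moment problems, see e.g. [2]. The map $x\mapsto(1,x)/\sqrt{1+|x|^2}$ identifies $\mathbb R^n$ with an open hemisphere in $\mathbb R^{1+n}$. Let $S$ be its closure. The *equator* $S\setminus\mathbb R^n$ is identified with the unit sphere of $\mathbb R^n$. For $f\in\mathcal P_{2m}$ let $\hat f(x_0,x)=x_0^{2m}f(x/x_0)$ be the associated form. Its restriction to $S$ extends $f/w$ continuously, and equals the leading part of $f$ on the equator.

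Let $P\geqslant0$ be an invariant polynomial of degree exactly $2m$ that has a zero in $\mathbb R^n$, and put

$$Z=\{\xi\in S\colon\hat P(\xi)=0\}.$$

Fix a finite invariant measure $\rho$ with support $Z$. It charges $\mathbb R^n$, so it can be normalized by $\int x_0^{2m}\,d\rho=1$. The sequences of interest are those satisfying

$$\int e\,g_j\,d\mu\to\int_S\hat e\,d\rho,\qquad e\in\mathcal P_{2m}. \tag{2}$$

Some sequence of smooth, compactly supported, invariant probability densities satisfies (2). To obtain it, approximate $\rho$ weakly by finitely supported measures on $\mathbb R^n$, smooth them, average over $G$, divide by $w$ and normalize.

**Lemma 3.** *Let $g_j=\kappa_j(f_j)$ satisfy (2), with $\kappa_j\geqslant0$ nonincreasing and $f_j\in\mathcal P_{2m}$ nonconstant. After passing to a subsequence and replacing each $f_j$ by an increasing affine function of it, the following hold.*

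*(a) The measures $wg_j\,d\mu$ converge weakly on $S$ to a measure $\rho'$ carried by $Z$, and $\int\hat e\,d\rho'=\int\hat e\,d\rho$ for $e\in\mathcal P_{2m}$.*

*(b) The polynomials $f_j$ converge to a nonconstant $f\geqslant0$ such that $\hat f$ vanishes on $Z$.*

*Proof.* The total masses are bounded, by (2) with $e=w$, so a subsequence has a weak limit $\rho'$. The equality of integrals follows from (2). With $e=P$ it shows that $\rho'$ is carried by $Z$, and with $e=1$ that $\rho'(\mathbb R^n)>0$.

Normalize $f_j$ to vanish at the origin and have norm one, and pass to a subsequence converging to a nonconstant $f$. Let $c=\inf f$. A point where $f>c$ lies in an open ball $A$ for which there is another ball $A'$ with $\inf_Af_j>\sup_{A'}f_j$ for all large $j$. By monotonicity of $\kappa_j$,

$$g_j\leqslant\frac1{\mu(A')}\int g_j\,d\mu\qquad\text{on }A.$$

Hence $\rho'$ is absolutely continuous on $A$. Since $Z\cap\mathbb R^n$ is Lebesgue null, $\rho'(A)=0$. Thus the nonzero restriction of $\rho'$ to $\mathbb R^n$ is carried by $\{f=c\}$, and in particular $c$ is finite. Subtract $c$ from $f$ and all $f_j$. Then $\hat f\geqslant0$ on $S$, with equality $\rho'$-a.e. on $\mathbb R^n$.

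For $\delta>0$ let $Y$ be the set of points of $Z$ on the equator at which $\hat f\geqslant3\delta$. It is $\sigma$-null, because the leading part of $P$ is nonzero. Given $\varepsilon>0$, choose an open neighborhood $B$ of $Y$ in the unit sphere with $\sigma(B)<\varepsilon$ and $\hat f>2\delta$ on $B$. For large $R$ and $j$, the inequality $f_j\geqslant\delta w$ holds on

$$U=\{x\colon|x|>R,\ x/|x|\in B\}.$$

Also $f_j\leqslant Cw$ everywhere, with $C$ independent of $j$. For $R$ large enough, Lemma 2 with $b=\delta$ bounds $\int_Uwg_j\,d\mu$ by $\varepsilon$ times a constant independent of $j$ and $\varepsilon$. As $U\cup B$ is open in $S$, the same bound holds for $\rho'(Y)$. Hence $\rho'(Y)=0$.

Since $\delta$ was arbitrary, $\int\hat f\,d\rho=\int\hat f\,d\rho'=0$. The continuous nonnegative function $\hat f$ therefore vanishes on the support $Z$ of $\rho$. □

## III. Unattainable vectors in even degrees

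The plan is to choose $P$ so that its zeros determine it and one of them is a nondegenerate zero on the equator. The moments then force an atom of $\rho'$ at that zero. In high dimension, Lemma 2 forbids such an atom.

Let $n\geqslant4$, and write $x=(y,z)$ with $y\in\mathbb R^{n-2}$ and $z=(z_1,z_2)\in\mathbb R^2$. In this section $s=x_0^2$ and $t=|y|^2$. Define the quartic form

$$Q=(z_1z_2-2s-2t)^2+3s(2z_1-z_2)^2+3t(z_1-2z_2)^2-15st .$$

For scalar $y$ it is, up to a factor and a linear change of variables, the nonnegative form shown in [11] not to be a sum of squares. The properties needed here are verified directly.

**Lemma 4.** *The form $Q$ is nonnegative. Up to scaling, its nontrivial zeros are the points at which $(s,t;\pm z)$ is one of*

$$\zeta_1=(0,0;1,0),\quad\zeta_2=(0,0;0,1),\quad\zeta_3=(1,0;1,2),\quad\zeta_4=(0,1;2,1),\quad\zeta_5=(1,1;1,1).$$

*A nonnegative quartic form that is even in $x_0$ and vanishes at all zeros of $Q$ is a multiple of $Q$.*

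*Proof.* With $\Lambda=z_2^2+12s+3t$, completing the square in $z_1$ gives

$$\Lambda Q=\big(\Lambda z_1-8(s+t)z_2\big)^2+3s\,(z_2^2-4s+3t)^2+12t\,(z_2^2-t)^2 .$$

The case $\Lambda=0$ gives the zero $\zeta_1$. If $\Lambda>0$ then $Q\geqslant0$, and equating the three terms to zero gives $\zeta_2,\dots,\zeta_5$, according to which of $s,t$ vanish.

Let $F$ be a form as in the last assertion. It suffices to prove $F=cQ$ when $y$ is restricted to a line through the origin, for $c$ is then the coefficient of $z_1^2z_2^2$ and does not depend on the line. So let $y$ be scalar, and write $F=F_0+yF_1$ with $F_0,F_1$ even in $y$. The form $F_0$ is the average of $F$ and its reflection in $y$, hence nonnegative and zero at the zeros of $Q$. Consequently $F$, $F_0$ and $yF_1$ vanish there together with their gradients.

Write $F_1=q(z)+s\,\ell_1(z)+t\,\ell_2(z)$ with $q$ cubic and $\ell_1,\ell_2$ linear. By the above, $F_1$ vanishes at all five points, and its gradient vanishes at $\zeta_4$ and $\zeta_5$. The derivatives in $y$ give $\ell_2(2,1)=\ell_2(1,1)=0$, so $\ell_2=0$. Then $q$ vanishes at $(1,0)$ and $(0,1)$ and doubly at $(2,1)$, so $q=0$. Finally $\ell_1(1,2)=\ell_1(1,1)=0$. Hence $F_1=0$.

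For $s=t=0$, the form $F$ is a nonnegative binary quartic vanishing on both axes, thus equal to $cz_1^2z_2^2$. Therefore

$$F=c\,(z_1z_2-2s-2t)^2+s\,[c_1s+q_1(z)]+t\,[c_2t+q_2(z)]+c_3st$$

with quadratic forms $q_1,q_2$. The first term vanishes with its gradient at $\zeta_3$, and hence so does $c_1s+q_1(z)$. This forces $c_1=0$ and $q_1=\alpha(2z_1-z_2)^2$. Similarly, $\zeta_4$ gives $c_2=0$ and $q_2=\beta(z_1-2z_2)^2$. The derivatives in $z_1,z_2,s$ at $\zeta_5$ yield

$$-6c+4\alpha-2\beta=0,\qquad-6c-2\alpha+4\beta=0,\qquad12c+\alpha+c_3=0 .$$

Thus $\alpha=\beta=3c$ and $c_3=-15c$, that is, $F=cQ$. □

**Theorem 2.** *Let $D$ be even and $(D-2)(n-3)>6$. In the subspace of vectors whose moments of odd degree vanish, there is a nonempty relatively open set of unattainable vectors. It contains the moment vector of a smooth, compactly supported probability density.*

*Proof.* With $D=2m$, the hypothesis implies $m\geqslant2$ and $n\geqslant4$, and is equivalent to

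$$n-3-n/m>0. \tag{3}$$

Take $G=\{I,-I\}$, so that the invariant vectors are those with vanishing odd moments. Apply 2.3 to the even polynomial $P$ with

$$\hat P=QL^2,\qquad L(z)=\prod_{i=1}^{m-2}(z_1+iz_2),$$

where $i$ is an integer index and an empty product is $1$. Note that $L$ vanishes at none of $\zeta_1,\dots,\zeta_5$. Let $a^\infty$ be the functional $e\mapsto\int\hat e\,d\rho$. By 2.1 and 2.3, it suffices to prove that all invariant vectors of $cn_\varphi(\mu)$ close enough to $a^\infty$ are unattainable.

Suppose not. By Lemma 1, some sequence $g_j=\kappa_j(f_j)$ satisfies (2), where each $f_j$ is even and nonconstant, with nonnegative leading part. Let $f$ and $\rho'$ be the limits from Lemma 3.

*Step 1: the limit polynomial.* Being nonnegative and zero on the hyperplanes where $L$ vanishes, $f$ is divisible by $L^2$. The quartic form $\hat f/L^2$ is nonnegative, even in $x_0$, and vanishes at the zeros of $Q$. By Lemma 4, $f$ is a positive multiple of $P$. After rescaling, $f_j\to P$.

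*Step 2: an atom on the equator.* Let $\omega\in S$ be the point with $x_0=0$, $y=0$, $z=(1,0)$. The form

$$(z_1^4-s^2-16t^2+16st)\,L^2$$

has degree $2m$, equals $1$ at $\pm\omega$, and vanishes on the rest of $Z$. Lemma 3(a) then gives

$$\rho'(\{\omega,-\omega\})=\rho(\{\omega,-\omega\})>0, \tag{4}$$

where positivity holds because $\pm\omega$ are isolated points of the support of $\rho$.

*Step 3: a lower bound near $\omega$.* For $v=(x_0,y,z_2)$ let $h_j(v)=\hat f_j(x_0,y,1,z_2)$. These polynomials converge to

$$\hat P(x_0,y,1,z_2)=12x_0^2+3|y|^2+z_2^2+O(|v|^3).$$

On a fixed closed ball about $v=0$, the Hessian of $h_j$ therefore dominates the identity matrix for all large $j$. Let $v_j$ be the unique minimum point of $h_j$ on this ball. Since $h_j$ is even in $x_0$, uniqueness implies $v_j=(0,\pi_j)$ with $\pi_j\in\mathbb R^{n-1}$. Then $h_j(v_j)$ is a value of the leading part of $f_j$, hence nonnegative. By strong convexity, $h_j(v)\geqslant\frac12|v-v_j|^2$ on the ball.

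For $x=(y,z)$ with $z_1>0$ put $\pi(x)=(y,z_2)/z_1$, and let

$$U_\varepsilon=\{x\colon z_1>1/\varepsilon,\ |\pi(x)|<\varepsilon\}.$$

For small $\varepsilon$ and $x\in U_\varepsilon$ it follows that

$$f_j(x)=z_1^{2m}\,h_j\big(1/z_1,\pi(x)\big)\geqslant\tfrac12z_1^{2m-2}+\tfrac12z_1^{2m}\,|\pi(x)-\pi_j|^2 . \tag{5}$$

*Step 4: absence of the atom.* Choose $C$ with $f_j\leqslant Cw$ for all $j$. Since $m\geqslant2$, the first term on the right of (5) exceeds $2^mC$ on $U_\varepsilon$ when $\varepsilon$ is small. Also $|x|^2\leqslant2z_1^2$ there. Thus Lemma 2 applies with

$$B=\{\theta\colon|\theta|=1,\ z_1>0,\ |\pi(\theta)|<\varepsilon\},\qquad b(\theta)=2^{-m-1}|\pi(\theta)-\pi_j|^2 .$$

In the chart $\pi$, the measure $\sigma$ has density at most $1$. The integral of a radially decreasing function over a ball of given radius is largest when the ball is centered. Using (3),

$$\int_{U_\varepsilon}wg_j\,d\mu\leqslant C_1\int_{\{\eta\in\mathbb R^{n-1}\colon|\eta|<\varepsilon\}}|\eta|^{-2-n/m}\,d\eta=C_2\,\varepsilon^{\,n-3-n/m}$$

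for large $j$, with constants independent of $j$ and $\varepsilon$. The set $U_\varepsilon$ is the trace on $\mathbb R^n$ of an open neighborhood of $\omega$ in $S$. Letting $j\to\infty$ and then $\varepsilon\downarrow0$ gives $\rho'(\{\omega\})=0$. As the functions $g_j$ are even, also $\rho'(\{-\omega\})=0$. This contradicts (4). □

*Remark 2.* The proof places the unattainable vectors near $a^\infty$, but gives no explicit size for the neighborhood. No claim is made about nearby vectors with nonzero odd moments, since evenness is what keeps $v_j$ on the equator in Step 3.

## IV. Unattainable vectors in odd degrees

For $D=2m+1$, Lemma 1 produces polynomials of degree at most $2m$. This alone does not give an unattainable vector, since $\kappa$ might be adjusted to fit the moments of degree $D$. Near suitable lower moments, however, one moment of degree $D$ stays bounded whatever $\kappa$ is.

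**Theorem 3.** *If $D$ is odd then, for every $n\geqslant1$, some smooth, compactly supported probability density on $\mathbb R^n$ has an unattainable moment vector.*

*Proof.* If $D=1$, every nonzero $a\in cn_\varphi(\mu)$ is unattainable, by Lemma 1 with $G$ trivial.

Let $m\geqslant1$. Write $x=(x_1,x')$ and let $G$ be the orthogonal group acting on $x'$. With $m=2l+\iota$, $\iota\in\{0,1\}$, apply 2.3 to

$$P(x)=x_1^{2\iota}\prod_{i=1}^{l}(|x|^2-i)^2 .$$

Take smooth, compactly supported, invariant probability densities satisfying (2). Add to the $j$-th one the function $R_j^{-2m-1/2}\chi(x_1-R_j,x')$, where $\chi$ is a fixed smooth radial probability density with compact support, and normalize. If $R_j$ grows fast enough, (2) persists and the resulting moment vectors $a_j$ satisfy

$$a_j(x_1^D)\to+\infty. \tag{6}$$

Suppose that no $a_j$ is unattainable. By Lemmas 1 and 3, along a subsequence there are $g_j=\kappa_j(f_j)\in\mathcal L_{a_j}$ with invariant $f_j\in\mathcal P_{2m}$ converging to a nonconstant $f\geqslant0$ that vanishes wherever $P$ does. A nonnegative polynomial vanishing on a sphere or a hyperplane is divisible by the square of the defining polynomial. Hence $P$ divides $f$, and after rescaling $f_j\to P$.

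By invariance, $f_j=A_j+x_1B_j$, where $A_j$ and $B_j$ are polynomials in $x_1^2$ and $|x'|^2$. Here $B_j\to0$ in $\mathcal P_{2m-2}$, so $|B_j|\leqslant\varepsilon_j|x|^{2m-2}$ for $|x|\geqslant1$, with $\varepsilon_j\to0$. The polynomials $\partial_1A_j/x_1$ converge in $\mathcal P_{2m-2}$ to $\partial_1P/x_1$, whose part of degree $2m-2$ is at least $2|x|^{2m-2}$. Hence, for some $R\geqslant1$ and all large $j$,

$$\partial_1A_j(x)\geqslant x_1|x|^{2m-2}\qquad\text{when }x_1\geqslant R .$$

Let $x_1\geqslant R+1$. Integrating this bound from $x_1-1$ to $x_1$, and using that $A_j$ is even in $x_1$,

$$f_j(x_1,x')-f_j(1-x_1,x')\geqslant\big(2^{1-2m}-2\varepsilon_j\big)\,x_1|x|^{2m-2}>0$$

for large $j$. Since $\kappa_j$ is nonincreasing, $g_j(x_1,x')\leqslant g_j(1-x_1,x')$. The substitution $x_1\mapsto1-x_1$ on $\{x_1\geqslant R+1\}$ now gives

$$a_j(x_1^D)\leqslant(R+1)^D+\int_{\{x_1\leqslant-R\}}\big[(1-x_1)^D+x_1^D\big]\,g_j\,d\mu .$$

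As $D$ is odd, the bracket has degree $2m$. The integral is therefore at most a constant times $a_j(w)$, which is bounded by (2). This contradicts (6). □

## V. Sharpness of the threshold

In the remaining cases with $D\geqslant4$, a minimizer is obtained by the standard dual argument, cf. [5, Corollary 4.12]. What has to be found is a rate of decay for which that argument applies. The notation $\asymp$ means that the ratio of the two sides stays between positive constants.

**Theorem 4.** *Let $D\geqslant4$ be even, $(D-2)(n-3)\leqslant6$, and $p=(D+1)/(D-2)$. Let $\gamma\in\Gamma$ be such that $\gamma'$ maps $(0,+\infty)$ onto $\mathbb R$, and suppose that $k(r)=(\gamma')^{-1}(-r)$ satisfies, as $r\to+\infty$,*

$$k(r)\asymp\begin{cases}r^{-p},&(D-2)(n-3)<6,\\ r^{-p}(\ln r)^{-2},&(D-2)(n-3)=6.\end{cases} \tag{7}$$

*Then every $a\in cn_\varphi(\mu)$ has a minimizer.*

*Example 1.* In the first case of (7), the function $\gamma(t)=t^2-t^{3/(D+1)}$ qualifies. The second case consists of the pairs $(D,n)=(4,6)$ and $(8,4)$. For these, take any continuous decreasing bijection $k\colon\mathbb R\to(0,+\infty)$ satisfying (7), and let $\gamma(t)=-\int_0^tk^{-1}(s)\,ds$. The integral converges because $p>1$.

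Let $\Omega$ be the open set of polynomials in $\mathcal P_D$ with positive definite leading part.

**Lemma 5.** *Under the assumptions of Theorem 4, a polynomial $f\in\mathcal P_D$ has $\int w\,k(f)\,d\mu$ finite if and only if $f\in\Omega$.*

*Proof.* The assumption on $n$ and $D$ means $p\geqslant1+n/D$, with equality exactly in the second case of (7). If $f\in\Omega$ then $f\asymp|x|^D$ at infinity, and the integral converges in both cases. If the leading part of $f$ is negative somewhere, $k(f)$ tends to $+\infty$ in an open cone and the integral diverges.

Otherwise the leading part is nonnegative and vanishes, with its gradient, at two opposite unit vectors. At one of them the part of degree $D-1$ is nonpositive. Rotate this vector to the first coordinate vector, and write $x=(x_1,x')$. Then, for some $C>0$,

$$f(x)\leqslant C\,(1+|x'|^2)\,x_1^{D-2}\qquad\text{when }x_1\geqslant1,\ |x'|\leqslant x_1 .$$

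In the first case of (7), for $|x'|\leqslant1$ and large $x_1$ the function $w\,k(f)$ is at least a positive constant times $x_1^{D-p(D-2)}=1/x_1$. Hence it is not integrable.

In the second case $2p=n-1$. For $1\leqslant|x'|\leqslant x_1$ and large $x_1$, the function $w\,k(f)$ is at least a positive constant times

$$x_1^{-1}\,|x'|^{-(n-1)}\,(\ln x_1)^{-2}.$$

Integration over $x'\in\mathbb R^{n-1}$ in this range leaves a positive multiple of $1/(x_1\ln x_1)$, which is again not integrable. □

*Proof of Theorem 4.* The case $a=0$ is trivial, so let $a\neq0$. Put $\Psi(r)=\int_r^{+\infty}k(s)\,ds$, which is the value of the convex conjugate $\gamma^*$ at $-r$. Thus

$$\gamma(t)\geqslant-rt-\Psi(r),\qquad\text{with equality at }t=k(r). \tag{8}$$

The function

$$\Phi(f)=a(f)+\int\Psi(f)\,d\mu,\qquad f\in\mathcal P_D,$$

is convex, and lower semicontinuous by the Fatou lemma. It is finite on $\Omega$ by Lemma 5, since $\Psi(r)=O(rk(r))$ as $r\to+\infty$.

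To see that $\Phi$ is coercive, let $\|f_j\|\to\infty$ and $f_j/\|f_j\|\to e$. If $e\geqslant0$ then $a(e)>0$, and $\Phi(f_j)\geqslant a(f_j)\to+\infty$. Otherwise $f_j\leqslant-\delta\|f_j\|$ on a fixed ball, for some $\delta>0$ and all large $j$. Then $\Phi(f_j)\to+\infty$ because $\Psi(r)/|r|\to+\infty$ as $r\to-\infty$. Hence $\Phi$ attains a finite minimum at some $f$.

For $\varepsilon>0$, minimality gives

$$\int\frac{\Psi(f)-\Psi(f+\varepsilon w)}{\varepsilon}\,d\mu\leqslant a(w).$$

The integrand is nonnegative and tends to $w\,k(f)$ as $\varepsilon\downarrow0$. So $w\,k(f)$ is integrable, and $f\in\Omega$ by Lemma 5.

All polynomials near $f$ are bounded below by a fixed member of $\Omega$. By Lemma 5 and dominated convergence, $\Phi$ can be differentiated at $f$ under the integral sign. Its derivative vanishes, which means $a(e)=\int e\,k(f)\,d\mu$ for all $e\in\mathcal P_D$. Thus $k(f)\in\mathcal L_a$. Integrating (8) with $r=f(x)$ and $t=g(x)$ shows that

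$$J_\gamma(g)\geqslant-\Phi(f)=J_\gamma(k(f)),\qquad g\in\mathcal L_a .$$

Hence $k(f)$ is a minimizer. □

*Proof of Theorem 1.* A minimizer cannot be improved within $\mathcal L_a$, so (i) implies (ii), which clearly implies (iii). If (iv) fails and $D\geqslant4$, then (iii) fails by Theorem 4 and Example 1. If $D=2$, then (iii) fails for $\gamma(t)=t\ln t$, since each nonzero $a\in cn_\varphi(\mu)$ has a multiple of a Gaussian density as its minimizer. Thus (iii) implies (iv). Finally, (iv) implies (i) by Theorems 2 and 3. □
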